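\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{rema}[theo]{Remark}
\newtheorem{ex}[theo]{Example}
\newtheorem*{assB}{Assumption (B-$r$)}
\newtheorem*{assI}{Assumption (I-$p$)}
\newtheorem*{assS}{Assumption (SB-$r$)}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\f}{\mathcal F}
\newcommand{\Mp}{\mathcal M_d^{+}}
\newcommand{\Mpp}{\mathcal M_d^{++}}
\newcommand{\De}{\Delta_n}
\newcommand{\rdn}{\sqrt{\Delta_n}}
\newcommand{\la}{\lambda}
\newcommand{\al}{\alpha}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Singular functionals of a volatility that may vanish:\\ Efficient estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

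\begin{document}
\maketitle

\begin{abstract}
A multidimensional It\^o semimartingale is observed on a regular grid of mesh $\De\to0$, and the time integral of a function $g$ of its spot covariance matrix $c_t$ is to be estimated. The known efficient central limit theorems require $g$ to be $C^3$ near the path of $c$. We obtain the same rate and variance when $g$ is only $C^2$. We also allow $g$ a singularity of order $p$ at degenerate matrices, which the path may hit. For $p>1/2$ nothing is added to the usual assumptions. For $-1/2<p<1/2$, which covers the logarithm and the correlation, $\|c_t^{-1}\|^{1/2-p}$ has to be integrable in time, and for $p=1/2$ a logarithm replaces this power. We show that the condition for $p<1/2$ cannot be weakened, find the optimal rates when it fails, and prove that $C^2$ cannot be replaced by $C^\beta$ for any $\beta<2$.
\end{abstract}

\section{Introduction}

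Suppose that a semimartingale $X$ is recorded at the times $0,\De,2\De,\dots$ up to a fixed horizon $T$, and that $\De\to0$. Our results are multivariate and allow jumps. The question is easiest to explain, however, for a real continuous process
\[
dX_t=b_t\,dt+\sigma_t\,dW_t
\]
whose squared volatility $c_t=\sigma_t^2$ is an It\^o semimartingale. The quantity of interest is
\[
V(g)_t=\int_0^t g(c_u)\,du ,
\]
and one looks for a central limit theorem (CLT) with rate $1/\rdn$ and conditional variance $2\int_0^t(c_ug'(c_u))^2du$. This variance is the lower bound in the submodels for which a convolution theorem is known \cite{CDG,RSW}. An estimator that reaches it will be called efficient.

The existing estimators fall into two families.

\begin{enumerate}
\item[(1)] Power variations estimate $V(g)$ for $g(x)=x^p$, $p>0$. If $\sigma$ itself is an It\^o semimartingale with locally bounded coefficients, they satisfy a CLT for $p>1/2$. The same is true for $p\le1/2$ if $\sigma$ also stays away from zero; see \cite{BGJPS,JP}. They are efficient only for $p=1$.

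\item[(2)] Plug-in estimators apply $g$ to local estimates of $c$ based on $k$ increments. Mykland and Zhang \cite{MZ} kept $k$ fixed. Jacod and Rosenbaum \cite{JR} let $k\to\infty$, corrected the bias, and proved the efficient CLT for $C^3$ functions with polynomially growing derivatives. Li, Todorov and Tauchen \cite{LTT} reduced the requirement to $C^3$ regularity near convex compact sets containing the path. Later work treats other windows and bias corrections \cite{JR2,LLX}, general kernels \cite{FPW}, long memory \cite{LL} and noise \cite{Chen}.
\end{enumerate}

To our knowledge, all efficient CLTs for general test functions use three derivatives and keep the path away from the singularities of $g$. The second restriction excludes standard models. Take the Heston variance
\begin{equation}\label{heston}
dc_t=(a_0-a_1c_t)\,dt+a_2\sqrt{c_t}\,dW'_t,\qquad a_0,a_2>0 .
\end{equation}
It hits zero when the Feller ratio $2a_0/a_2^2$ is less than $1$, and the drift of $\sqrt{c_t}$ then explodes in general. The results above give no CLT for $\int_0^t|\sigma_u|\,du$ or $\int_0^t\log c_u\,du$ in this case. In higher dimension the same difficulty affects correlations, determinants and matrix roots as soon as $c_t$ can lose rank.

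This paper extends the main result of \cite{JR}, Theorem 3.2 there, in both respects. We construct an efficient estimator for every $g$ that is $C^2$ on $(0,\infty)$ and behaves at the origin like $x^p$, or like $\log x$ when $p=0$. No further hypothesis is needed if $p>1/2$. If $-1/2<p<1/2$ we assume
\begin{equation}\label{intro-cond}
\int_0^T c_t^{\,p-1/2}\,dt<\infty\qquad\text{a.s.},
\end{equation}
and if $p=1/2$ we assume $\int_0^T|\log c_t|\,dt<\infty$. In the model \eqref{heston} this covers $\int|\sigma_u|\,du$ for all parameter values, and $\int\log c_u\,du$ for Feller ratios above $1/2$. Both extensions are sharp. If the integrand in \eqref{intro-cond} is replaced by one of smaller order, or $C^2$ by $C^\beta$ with $\beta<2$, there is a model in which no estimator has the rate $1/\rdn$.

A heuristic computation explains the method and condition \eqref{intro-cond}. A nonnegative process with bounded drift cannot fluctuate much near zero: at level $s$, its quadratic variation grows on average at a rate of order at most $s$. Over $k$ increments, the squared relative change of $c$ is then about $k\De/s$, while the squared relative sampling error is $1/k$. The two balance at $k=\sqrt{s/\De}$. We therefore split $g$ into pieces attached to the levels $s=2^{-j}$ and give each piece its own window. The piece at level $s$ produces an error of order $s^p\sqrt{\De/s}$ times the time spent near $s$. These errors add up to $\rdn\int c_t^{p-1/2}dt$.

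Section \ref{sec-set} contains the assumptions. The estimator, its limit theory and the lower bounds are in Section \ref{sec-res}, and the proofs are in Section \ref{sec-proofs}.

\section{Setting and assumptions}\label{sec-set}

We write $\Mp$ and $\Mpp$ for the nonnegative and the positive definite symmetric $d\times d$ matrices, $\la(x)$ for the smallest eigenvalue of $x$, and $\|\cdot\|$ for Euclidean norms. A star denotes the transpose. For real $s$, the matrix $x+sI$ is written $x+s$.

On a filtered space $(\Omega,\f,(\f_t),\PP)$, let
\[
X_t=X_0+\int_0^tb_u\,du+\int_0^t\sigma_u\,dW_u+\sum_{u\le t}\Delta X_u
\]
be a $d$-dimensional It\^o semimartingale whose jump measure has compensator $dt\,F_t(dx)$. Put $c_t=\sigma_t\sigma_t^*$. The data are the normalized increments
\[
\xi_i=(X_{i\De}-X_{(i-1)\De})/\rdn,\qquad 1\le i\le T/\De .
\]

\begin{assB}
The process $c$ is an It\^o semimartingale, with spot characteristics $(\widetilde b,\widetilde c,\widetilde F)$. The processes $b_t$, $\int(\|x\|^r\wedge1)F_t(dx)$, $\widetilde b_t$, $\widetilde c_t$ and $\int(\|x\|^2\wedge1)\widetilde F_t(dx)$ are locally bounded.
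\end{assB}

We always take $r\in[0,1)$. Assumption (B-$r$) follows from Assumption (A-$r$) of \cite{JR}. It allows jumps in $c$ and any dependence between $c$ and $W$.

The second assumption limits the time spent near degenerate matrices. For $p\in(-1/2,1)$ set
\[
\Lambda_p(u)=\begin{cases}1&\text{if }p>1/2,\\ 1+\log^+(1/u)&\text{if }p=1/2,\\ 1\vee u^{p-1/2}&\text{if }p<1/2.\end{cases}
\]

\begin{assI}
Almost surely, $\int_0^T\Lambda_p(\la(c_t))\,dt<\infty$.
\end{assI}

This assumption is void for $p>1/2$. In that case $c_t$ may be singular on whole intervals.

\section{The results}\label{sec-res}

\subsection{The test functions}

The sampling error of a covariance estimate is proportional to the covariance, so derivatives are best measured in relative terms. For $y\in\Mpp$ and a symmetric matrix $v$, put $\|v\|_y=\|y^{-1/2}vy^{-1/2}\|$. This is the local norm of the barrier $-\log\det$ in convex optimization \cite{NN}. For a $C^2$ function $f$ let
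\[
N(f;x,y)=\max_{i=0,1,2}\ \sup_{\|v\|_y\le1}\big|\partial^if(x)[v,\dots,v]\big| .
\]
This quantity increases with $y$ in the matrix order. We also have $N(f;x,\kappa y)\le\kappa^2N(f;x,y)$ for $\kappa\ge1$, and $N(f_1f_2;x,y)\le4N(f_1;x,y)N(f_2;x,y)$.

Let $\mathcal S_q$ be the set of $C^2$ functions $f$ on $\Mpp$ such that $N(f;x,x)/\la(x)^q$ is bounded on every bounded subset of $\Mpp$. For $p\in(-1/2,1)$, the class $\mathcal G_p$ consists of all sums of functions of the following three types:
\begin{enumerate}
\item[(a)] $g$ is $C^2$ on a neighborhood of $\Mp$;
\item[(b)] $g\in\mathcal S_p$;
\item[(c)] $g$ is $C^2$ on $\Mpp$, and the function $Dg(x)=\partial g(x)[I]$ belongs to $\mathcal S_{p-1}$.
\end{enumerate}
There is no growth condition at infinity. For $d=1$, type (b) means that $g^{(i)}(x)=O(x^{p-i})$ as $x\to0$, for $i=0,1,2$.

\begin{ex}
The inequality $N(f;x,x)\le Kf(x)$ holds for $\det x$ and for $\theta^*x\theta$, where $\theta\in\mathbb R^d$. It holds with $K=2$ for $\theta^*(x+u)^{-1}\theta$, $u\ge0$. It is preserved by products, by real powers, and by positive mixtures with a common $K$. This gives the following members of our classes.
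\begin{itemize}
\item For $0<p<1$, the function $(\det x)^p$ is of type (b). The entries of the matrix power $x^p$ are of type (c), because $x^{p-1}$ is a multiple of $\int_0^\infty u^{p-1}(x+u)^{-1}du$.
\item For $p=0$, the function $\log\det x$ is of type (c). The residual variance $1/(x^{-1})^{11}$ is of type (b). So is the correlation $x^{12}/\sqrt{x^{11}x^{22}}$, since $N(x^{12};x,x)\le\sqrt{x^{11}x^{22}}$.
\end{itemize}
\end{ex}

We now split $g\in\mathcal G_p$ according to the levels $s_j=2^{-j}$, $j\ge0$. Fix a smooth function $\phi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For the three types, respectively, define on $\Mp$
\[
P_j(x)=g(x),\qquad P_j(x)=g(x)\,\phi(s_j\tr x^{-1}),\qquad P_j(x)=g(x+s_j),
\]
where the second function is $0$ at singular $x$. Put $g_0=P_0$ and $g_j=P_j-P_{j-1}$. For a general $g\in\mathcal G_p$, fix a decomposition into the three types and add the corresponding pieces.

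Write $\nabla g$ for the symmetric gradient, and
\[
\Gamma_g(x)=x^{1/2}\,\nabla g(x)\,x^{1/2}.
\]
On $\Mpp$ we have $g=\sum_jg_j$ and $\Gamma_g=\sum_j\Gamma_{g_j}$. If $p>0$, Lemma \ref{L-pieces} below shows that both series converge locally uniformly on $\Mp$, and we extend $g$ and $\Gamma_g$ by continuity. If $p\le0$, our assumptions make $c_t$ invertible for almost all $t$, so no extension is needed.

\subsection{A window for each level of the volatility}

Set
\[
\al=(1-r)\wedge\tfrac18,\qquad \bar k=d\lceil12d/\al^2\rceil,\qquad L_n=(\log\De)^2 .
\]
The estimator has two ingredients.

The first one is a plug-in estimator for the level $s\in[\De,1]$. Its window is
\[
k=k_n(s)=\bar k\vee\big\lceil\sqrt{s/\De}\,\big\rceil .
\]
Jumps must now be compared with a covariance that may be very small in some directions, so we replace the usual threshold \cite{Man} by a relative one. Call a set $S\subset\{lk+1,\dots,(l+1)k\}$ \emph{admissible} if
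\begin{equation}\label{adm}
\xi_i^*\Big(s+\frac1k\sum_{j\in S}\xi_j\xi_j^*\Big)^{-1}\xi_i\le L_n\qquad\text{for all }i\in S .
\end{equation}
Unions of admissible sets are admissible, so there is a largest one, $S_l$. It is found by starting from all $k$ indices and repeatedly deleting those that violate \eqref{adm}. This is a regularized form of the outlier removal rule of Dunagan and Vempala \cite{DV}. We put
\[
\widehat c^{\,n,s}_l=\frac1k\sum_{i\in S_l}\xi_i\xi_i^*,\qquad
U^{n,s}(f)_t=k\De\sum_{l=0}^{[t/k\De]-1}f(\widehat c^{\,n,s}_l),
\]
and $U^{n,s}(f)=0$ for $s<\De$.

The second ingredient is a block version of the two-scale jackknife of Li, Liu and Xiu \cite{LLX}. With $k_n=\lceil\De^{-2/5}\rceil$ and $h_n=k_n\De$, let
\[
\widehat c^{\,n}_l=\frac1{k_n}\sum_{i=lk_n+1}^{(l+1)k_n}\xi_i\xi_i^*\,1_{\{\|\xi_i\|^2\le L_n\}},
\]
\[
J^n(f)_t=2h_n\sum_{l=0}^{[t/2h_n]-1}\Big(2f\Big(\frac{\widehat c^{\,n}_{2l}+\widehat c^{\,n}_{2l+1}}2\Big)-\frac{f(\widehat c^{\,n}_{2l})+f(\widehat c^{\,n}_{2l+1})}2\Big).
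\]

We apply $J^n$ to a smooth approximation of $g$, and the $U^{n,s_j}$ to what remains. Let $\varphi$ be a smooth probability density on the symmetric matrices, with compact support in $\{0<v<I\}$. Given a smooth cutoff $\chi$ with compact support in $\Mp$, set
\[
f_j=\chi g_j,\qquad f_{j,m}(x)=1_{\{j\le m\}}\int f_j(x+s_mv)\varphi(v)\,dv,\qquad G_m=\sum_{j\le m}f_{j,m}.
\]
Choose integers $m_n\to\infty$ with $m_n=o(\log(1/\De))$, and define
\begin{equation}\label{est}
\widehat V^n(g,\chi)=J^n(G_{m_n})+\sum_{j\ge0}U^{n,s_j}(f_j-f_{j,m_n}).
\end{equation}
The sum has $O(\log(1/\De))$ nonzero terms. The cutoff is selected from the data:
\[
\chi_R(x)=\phi(\tr x/R),\qquad R_n=2+\Big\lceil\max_{l<[T/h_n]}\tr\widehat c^{\,n}_l\Big\rceil,\qquad \widehat V^n(g)=\widehat V^n(g,\chi_{R_n}).
\]

\begin{theo}\label{T-main}
Let $p\in(-1/2,1)$ and $g\in\mathcal G_p$. Assume \textup{(B-$r$)} for some $r<1$, and \textup{(I-$p$)}. Then the processes
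\[
\frac1\rdn\big(\widehat V^n(g)-V(g)\big)
\]
converge stably in law, in the Skorokhod space on $[0,T]$. Conditionally on $\f$, the limit is a continuous centered Gaussian martingale with variance
\begin{equation}\label{var}
\Sigma(g)_t=2\int_0^t\|\Gamma_g(c_u)\|^2du .
\end{equation}
In particular, \textup{(B-$r$)} alone suffices when $g$ is $C^2$ on a neighborhood of $\Mp$, and when $g\in\mathcal G_p$ with $p>1/2$.
\end{theo}

\begin{rema}
Wherever $g$ is differentiable,
\[
2\|\Gamma_g(x)\|^2=\sum_{j,k,l,m}\partial_{jk}g(x)\,\partial_{lm}g(x)\,(x^{jl}x^{km}+x^{jm}x^{kl}).
\]
Thus the limit is the one in Theorem 3.2 of \cite{JR}, and every model and test function of that theorem is covered, by a different estimator. Remark 3.5 of \cite{JR} mentions an extension to powers when $d=1$ and $1/c_t$ is locally bounded. Theorem \ref{T-main} does without that condition.
\end{rema}

\begin{rema}
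The spatial localization of \cite{LTT} also works with two derivatives. Let $g$ be $C^2$ on a convex, relatively open set $O\subset\Mp$ that contains all $c_t$ and $c_{t-}$. Exhaust $O$ by relatively open sets $O_R$, each with compact closure in the next. Take $\chi_R$ equal to $1$ on $O_R$ and supported in $O_{R+1}$. Let $R_n-1$ be the first $R$ such that $O_R$ contains all the $\widehat c^{\,n}_l$. By \eqref{unif} below, $R_n$ is tight and $\{c_t:t<T\}\subset O_{R_n}$ with probability tending to $1$. The proof uses nothing else about $R_n$.
\end{rema}

\begin{rema}
The constant $\bar k$ has not been optimized. It is used only in Lemma \ref{L-small}. For $p>1/2$ one can take $\bar k=1$: the proofs then go through with the exponent $a$ in \eqref{weights} replaced by $0$, which makes that lemma trivial.
\end{rema}

The variance can be estimated, which gives confidence intervals. With $G_{m_n}$ built from $\chi_{R_n}$, put
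\[
\widehat\Sigma^n_t=2h_n\sum_{l<[t/h_n]}\|\Gamma_{G_{m_n}}(\widehat c^{\,n}_l)\|^2 .
\]

\begin{cor}\label{C-feas}
Under the assumptions of Theorem \ref{T-main}, for each $t\in(0,T]$ the variables $(\widehat V^n(g)_t-V(g)_t)/(\De\widehat\Sigma^n_t)^{1/2}$ converge stably to a standard normal variable on the set $\{\Sigma(g)_t>0\}$.
\end{cor}

\begin{ex}[Heston model]
In \eqref{heston}, let $c_0$ be fixed and $0<\nu<1\wedge(2a_0/a_2^2)$. For $\epsilon>0$, the drift of $(c_t+\epsilon)^{1-\nu}/(1-\nu)$ is at least
\[
(a_0-\nu a_2^2/2)(c_t+\epsilon)^{-\nu}-|a_1|(c_t+\epsilon)^{1-\nu}.
\]
Taking expectations and letting $\epsilon\to0$ gives $\E\int_0^Tc_t^{-\nu}dt<\infty$. So Theorem \ref{T-main} always applies to $\int_0^t\sqrt{c_u}\,du$, with variance $\frac12\int_0^tc_u\,du$. When $2a_0/a_2^2>1/2$ it applies to $\int_0^t\log c_u\,du$, with variance $2t$.
\end{ex}

\subsection{Optimality of the conditions}

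When (I-$p$) fails, the same estimator still converges, at a slower rate.

\begin{theo}\label{T-rate}
Let $p\in(-1/2,1/2]$ and $g\in\mathcal G_p$, and assume \textup{(B-$r$)} for some $r<1$.
\begin{enumerate}
\item[\textup{(a)}] Let $\nu\ge0$ satisfy $0<p+\nu<1/2$. If $\nu>0$, assume that $\int_0^T\la(c_t)^{-\nu}dt<\infty$ a.s. Then $\sup_{t\le T}|\widehat V^n(g)_t-V(g)_t|=O_\PP(\De^{p+\nu})$.
\item[\textup{(b)}] If $p=1/2$, this supremum is $O_\PP(\rdn\log(1/\De))$ without further assumption.
\end{enumerate}
\end{theo}

For the converse results, say that a positive sequence $v_n$ is \emph{unattainable} in a given model if there are no measurable functions $T_n$ of the data for which $(T_n-V(g)_T)/v_n$ is tight. The model is fixed as $n$ grows, and $T_n$ may use full knowledge of its law.

\begin{theo}\label{T-low}
Let $d=1$.
\begin{enumerate}
\item[\textup{(a)}] Let $p\in(-1/2,1)$ and $g(x)=x^p$, or $g(x)=\log x$ if $p=0$. Let $\psi:(0,\infty)\to[1,\infty)$ be nonincreasing, with $\int_0^1\psi<\infty$ and $g=O(\psi)$ at $0$. Let $v_n=o(\De^p/\psi(\De))$. There is a model $X=\int\sqrt c\,dW$ satisfying \textup{(B-$0$)} and $\int_0^T\psi(c_t)\,dt<\infty$ in which $v_n$ is unattainable.
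\item[\textup{(b)}] Let $\beta\in(1,2)$ and $g(x)=\sum_{l\ge0}2^{-l\beta}\cos(\pi2^lx)$, so that $g'$ is bounded and H\"older of order $\beta-1$. There is a model $X=\int\sqrt c\,dW$ satisfying \textup{(B-$0$)} and $1\le c_t\le3$ in which $\rdn$ is unattainable.
\end{enumerate}
\end{theo}

For $p<1/2$ and $\psi=o(\Lambda_p)$ at $0$, part (a) applies with $v_n=\rdn$. Hence $\Lambda_p$ cannot be replaced in (I-$p$) by a function of smaller order. The choice $\psi(x)=1\vee x^{-\nu}$ shows that the rate in Theorem \ref{T-rate}(a) is optimal. Part (b) shows that two derivatives are needed on the H\"older scale, even far from degenerate matrices.

One case is not settled. For $p=1/2$ we do not know whether (I-$p$) can be dropped. Without it, Theorems \ref{T-rate}(b) and \ref{T-low}(a) determine the rate only up to a factor $\log(1/\De)$.

\section{Proofs}\label{sec-proofs}

Since (B-$r$) becomes weaker as $r$ grows, we may take $r=1-\al$. Let $\Lambda$ denote $\Lambda_p$ in Theorem \ref{T-main} and $1\vee u^{-\nu}$ in Theorem \ref{T-rate}, with $\nu=0$ in part (b). It is nonincreasing and integrable at $0$. For the upper bounds it suffices to work under the following assumption.

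\begin{assS}
On $[0,T]$, the processes $b_t$, $c_t$ and $\int(\|x\|^r\wedge1)F_t(dx)$ are bounded. The process $c$ is the sum of a uniformly Lipschitz adapted process and a square-integrable martingale $M$ whose predictable bracket has a bounded density. Finally, $\E\int_0^T\Lambda(\la(c_t))\,dt<\infty$.
\end{assS}

To see this, choose stopping times $\tau_m$ with $\PP(\tau_m>T)\to1$, before which $\|c_t\|$, $\int_0^t\Lambda(\la(c_u))du$ and the processes in (B-$r$) are at most $m$. Stop $c$ at $\tau_m$, and cancel its jump there if the norm of that jump exceeds $2m$. Replace $c_0$ by $0$ if $\|c_0\|>m$. Then add $(t-\tau_m)^+I$, and continue $X$ after $\tau_m$ by $\int c^{1/2}dW$. The new model satisfies (SB-$r$), because $\la(c_t)\ge t-\tau_m$ after $\tau_m$. It agrees with the old one on $\{\tau_m>T\}$.

Assumption (SB-$r$) is in force until Section \ref{sec-low}, and $n$ is large. The letter $K$ denotes constants that may depend on the model, on $g$ and on $\chi$. They do not depend on $n$, on the level $s$, on the block or on the function $f$ under consideration. For $s\in(0,1]$ we set
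\begin{equation}\label{weights}
a=1\wedge(1-p),\qquad w_s(x)=\Big(\frac s{s+\la(x)}\Big)^a,\qquad |f|_s=\sup_{x\in\Mp}\frac{N(f;x,x+s)}{w_s(x)},
\end{equation}
\[
\Theta(s)=s\log(2/s)+\E\int_0^Tw_s(c_t)\,dt .
\]
We write $\|f\|_{(i)}$ for the usual $C^i$ norm on $\Mp$. The definitions give
\begin{equation}\label{easy}
|f|\vee\|\Gamma_f\|\le|f|_s\,w_s,\qquad \|f\|_{(2)}\le Ks^{-2}|f|_s,\qquad \Theta(s)^{1/2}\le K\Theta(s)/\sqrt s .
\end{equation}

\subsection{Estimates}

(1) We begin with the pieces of $g$.

\begin{lem}\label{L-pieces}
We have $|f_{j,m}|_{s_j}\le|f_j|_{s_j}\le Ks_j^p$ and $\sum_j\|f_{j,m}\|_{(3)}\le K2^{4m}$. For fixed $j$, $|f_j-f_{j,m}|_{s_j}\to0$ as $m\to\infty$.
\end{lem}

\begin{proof}
On the support of $\chi$ we have $\|v\|\le K\|v\|_{x+s}$, so $N(\chi;x,x+s)\le K$. It is therefore enough to bound $g_j$ on that support. This is immediate for $j=0$, which also settles type (a). Let $j\ge1$.

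For type (b), $g_j$ vanishes unless $s_j/2\le\la(x)\le2ds_j$. In that region $x+s_j\le3x$, and the function $s_j\tr x^{-1}$ has $N(\cdot\,;x,x)\le K$. Hence $N(g_j;x,x+s_j)\le Ks_j^p\le Ks_j^pw_{s_j}(x)$.

For type (c), $g_j(x)=-\int_{s_j}^{2s_j}Dg(x+u)\,du$. Since $a\le1-p$,
\[
N(g_j;x,x+s_j)\le\int_{s_j}^{2s_j}N(Dg;x+u,x+u)\,du\le Ks_j(s_j+\la(x))^{p-1}\le Ks_j^pw_{s_j}(x).
\]

Next, for $x'\ge x$ we have $N(f;x',x+s)\le N(f;x',x'+s)\le|f|_sw_s(x)$. So the smoothing does not increase $|\cdot|_s$. Putting one derivative on $\varphi$ gives $\|f_{j,m}\|_{(3)}\le K2^m\|f_j\|_{(2)}\le K2^ms_j^{p-2}$, and we sum over $j\le m$. Finally, $f_{j,m}\to f_j$ in $C^2$, with supports in a fixed compact set.
\end{proof}

(2) The next estimate controls the relative fluctuations of $c$. Fix $s\in(0,1]$ and $h\le Ks$. A \emph{block} is an interval $[t_0,t_0+h]\subset[0,T]$ with $t_0$ a multiple of $h$, and $\sum_{t_0}$ is a sum over blocks. For a given block, $\E_0$ and $\PP_0$ are conditional on $\f_{t_0}$, and
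\[
y=c_{t_0}+s,\qquad\mu=\la(y)\in[s,K],\qquad w=w_s(c_{t_0}),\qquad z_t=y^{-1/2}(c_t-c_{t_0})y^{-1/2},
\]
\[
\tau=\inf\{t\ge t_0:\|z_t\|>1/4\},\qquad \bar z_t=z_t1_{\{t<\tau\}},\qquad A=\{\tau>t_0+h\}.
\]

\begin{lem}\label{L-vol}
Each block has an $\f_{t_0}$-measurable variable $\pi\ge0$ such that, for all $t$ in the block,
\begin{equation}\label{vol1}
\PP_0(A^c)+\|\E_0\bar z_t\|+\E_0\|\bar z_t\|^2+\E_0(\|z_t\|^2\wedge1)\le K\pi ,
\end{equation}
and
\begin{equation}\label{vol2}
h\sum_{t_0}\E w\le K\Theta(s),\qquad \sum_{t_0}\E\pi\le K\Theta(s)/s .
\end{equation}
\end{lem}

\begin{proof}
The function $x\mapsto-\log\det(x+s)$ is convex on $\Mp$, and its gradient has norm at most $\sqrt d/(s+\la(x))$. By It\^o's formula, for a suitable constant $K_0$, the process
\[
Y_t=-\log\det(c_t+s)+K_0\int_0^t\frac{du}{s+\la(c_u)}
\]
is a bounded submartingale. Put $\pi=\E_0(Y_{t_0+h}-Y_{t_0})+h/\mu$.

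Let $\tau'$ be a stopping time with values in the block. Then $\|\E_0z_{\tau'}\|\le Kh/\mu$ and $-\log\det(I+z_{\tau'})\le Y_{\tau'}-Y_{t_0}$. Apply the inequality $u-\log(1+u)\ge(u^2\wedge|u|)/4$, valid for $u>-1$, to the eigenvalues of $z_{\tau'}$. With optional sampling this gives
\[
\E_0\big(\|z_{\tau'}\|^2\wedge\|z_{\tau'}\|\big)\le K\,\E_0\big(\tr z_{\tau'}-\log\det(I+z_{\tau'})\big)\le K\pi .
\]
Take $\tau'=t$ and $\tau'=t\wedge\tau$. Since $\bar z_t=z_{t\wedge\tau}-z_\tau1_{\{\tau\le t\}}$ and $\|z_\tau\|\ge1/4$, we obtain \eqref{vol1}.

The function $w_s$ is convex and nonincreasing, and $\E_0c_t\le c_{t_0}+Ks$ on the block. Jensen's inequality gives $w\le K\E_0w_s(c_t)$, which proves the first part of \eqref{vol2}. For the second part, the increments of $Y$ telescope. We then use $|\log\det(c_t+s)|\le K\log(2/s)$, the bound $1/(s+\la)\le w_s/s$, and the first part.
\end{proof}

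(3) We turn to the estimator at level $s\in[\De,1]$. Take $k=k_n(s)$ and $h=k\De$, so that
\[
\sqrt{s/\De}\le k\le K\sqrt{s/\De},\qquad h\le K\sqrt{s\De}\le Ks .
\]
Fix a block and write $\widehat c$ for its estimator $\widehat c^{\,n,s}_l$. Let $\bar\sigma_t=\sigma_t$ for $t\le\tau$, and $\bar\sigma_t=c_{t_0}^{1/2}$ afterwards. For the $k$ sampling intervals $I_i=((i-1)\De,i\De]$ of the block, set
\[
\eta_i=(\De y)^{-1/2}\int_{I_i}(b_t\,dt+\bar\sigma_t\,dW_t),\qquad
\gamma_i=(\De y)^{-1/2}\sum_{t\in I_i}\Delta X_t,\qquad \zeta_i=\eta_i+\gamma_i .
\]
The drift part of $\eta_i$ has norm at most $K/k$, and for almost all $t$
\begin{equation}\label{white}
y^{-1/2}\bar\sigma_t\bar\sigma_t^*y^{-1/2}=I-sy^{-1}+\bar z_t .
\end{equation}
The exponential inequality for continuous martingales and the subadditivity of $u\mapsto u^r\wedge1$ yield
\begin{equation}\label{tails}
\PP(\|\eta_i\|>u\mid\f_{(i-1)\De})\le Ke^{-u^2/K},\qquad
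\E(\|\gamma_i\|^r\wedge1\mid\f_{(i-1)\De})\le K\De(\mu\De)^{-r/2}.
\end{equation}

Put $Q(S)=sy^{-1}+\frac1k\sum_{i\in S}\zeta_i\zeta_i^*$. In this step, $S$ is called admissible if $\zeta_i^*Q(S)^{-1}\zeta_i\le L_n$ for all $i\in S$. Let $Q$ be the value of $Q(S)$ at the largest admissible set, and let $\check c=y^{1/2}Qy^{1/2}-s$. On $A$ we have $\zeta_i=y^{-1/2}\xi_i$, so $\check c=\widehat c$ there. Finally, set
\[
\rho_i=L_n(\|\gamma_i\|\wedge1)+16\|\eta_i\|^21_{\{16\|\eta_i\|^2>L_n\}},\qquad \rho=\frac1k\sum_i\rho_i,
\]
\[
Q'=sy^{-1}+\frac1k\sum_i\eta_i\eta_i^*,\qquad H=\{\|Q'-I\|\le1/2,\ \rho\le1/16\}.
\]

\begin{lem}\label{L-trim}
We have
\[
\|\E_0(Q'-I)\|+\E_0\|Q'-I\|^2\le K(\pi+1/k),\qquad \E_0\rho+\PP_0(H^c)\le Kk^{-1-\al/2},
\]
and $\|Q-Q'\|\le4\rho$ on $H$.
\end{lem}

\begin{proof}
By \eqref{white}, $Q'-I$ is a sum of three terms. The first is $h^{-1}\int_{t_0}^{t_0+h}\bar z_t\,dt$, whose norm is at most $1/4$. The second is an average of $k$ martingale differences, with conditional fourth moment at most $Kk^{-2}$. The third comes from the drift and has conditional fourth moment at most $Kk^{-4}$. With \eqref{vol1} this gives the first claim, and also $\PP_0(\|Q'-I\|>1/2)\le Kk^{-2}$.

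By \eqref{tails} and $k\le K/\rdn$,
\[
\E_0\rho\le KL_n\De(s\De)^{-r/2}=KL_n\sqrt{\De/s}\,(s\De)^{\al/2}\le K\De^{\al/4}/k\le Kk^{-1-\al/2}.
\]
Markov's inequality completes the second claim.

For the last claim, let $S_0=\{i:16\|\eta_i\|^2\le L_n,\ \|\gamma_i\|\le1\}$. As soon as $L_n\ge16$,
\begin{equation}\label{S0}
\begin{aligned}
i\in S_0&\ \Longrightarrow\ \|\zeta_i\|^2\le L_n/4\ \text{ and }\ \|\zeta_i\zeta_i^*-\eta_i\eta_i^*\|\le\rho_i,\\
i\notin S_0&\ \Longrightarrow\ \rho_i\ge L_n\vee\|\eta_i\|^2 .
\end{aligned}
\end{equation}
Hence $\|Q(S_0)-Q'\|\le\rho$. On $H$ it follows that $I/4\le Q(S_0)\le2I$, so $S_0$ is admissible.

The matrix $B=Q-Q(S_0)$ is therefore nonnegative. It is made of retained indices outside $S_0$, so admissibility and \eqref{S0} give
\[
\tr(Q^{-1}B)\le L_n\,\#\{i\notin S_0\}/k\le\rho .
\]
Thus $B\le\rho Q$, and $Q\le Q(S_0)/(1-\rho)\le3I$. We conclude that $\|B\|\le\tr B\le3\rho$.
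\end{proof}

At the lowest levels the window stays bounded. We must then check that $\check c$ is rarely much closer to being singular than $c_{t_0}$.

\begin{lem}\label{L-small}
With $q=1+2/\al$, we have $\E_0\big(w_s(\check c)^q\big)\le Kw^q$.
\end{lem}

\begin{proof}
Let $\epsilon_0=s/\mu\ge\De/K$ and $\varkappa=\epsilon_0+\la(Q-sy^{-1})$. Then $s+\la(\check c)\ge\mu\varkappa$, so $w_s(\check c)\le w(1\vee\varkappa^{-1})$. It suffices to prove $\E_0\varkappa^{-q}\le K$. This is trivial when $\epsilon_0$ exceeds a fixed positive constant. In particular we may assume $\epsilon_0\le1/4$, and then the matrix \eqref{white} lies between $I/2$ and $5I/4$.

\emph{One increment.} Let $\epsilon\in[\epsilon_0,1]$, and let $\theta$ be an $\f_{(i-1)\De}$-measurable unit vector. In this step all probabilities are conditional on $\f_{(i-1)\De}$. After rescaling time, $\theta^*\eta_i=Y_1$ for a continuous It\^o process $Y$ started at $0$, with drift $|b'_u|\le K$ and squared diffusion coefficient $v_u\in[1/2,5/4]$.

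Put $\vartheta_u=\epsilon+1-u$ and $\Psi_u=\vartheta_u^{-1/8}\exp(-Y_u^2/4\vartheta_u)$. With $x=Y_u/2\vartheta_u$, the drift of $\Psi$ equals
\[
\Psi_u\Big(\frac{1/8-v_u/4}{\vartheta_u}-(1-v_u/2)x^2-b'_ux\Big)\le K\Psi_u .
\]
So $\E\Psi_1\le K$, and $\PP(Y_1^2\le4\epsilon)\le K\epsilon^{1/8}$. Since $\mu\epsilon\ge\De$, \eqref{tails} also gives
\[
\PP(\|\gamma_i\|^2>\epsilon)\le K\De(\mu\epsilon\De)^{-r/2}\le K\De^\al\le K\epsilon^\al .
\]
Using Markov's inequality for $\|\eta_i\|^2$ as well, we arrive at
\begin{equation}\label{sb}
\PP\big(|\theta^*\zeta_i|^2\le\epsilon\ \text{ or }\ d\|\zeta_i\|^2>1/\epsilon\big)\le K\epsilon^\al .
\end{equation}

\emph{Groups of $d$ increments.} Form $\ell=[k/d]\ge k/2d$ disjoint groups of $d$ consecutive indices. Let $u_j$ be the smallest eigenvalue of $\sum\zeta_i\zeta_i^*$ over group $j$. Call the group $\epsilon$-good if $u_j>\epsilon^{2d}$ and $\sum\|\zeta_i\|^2\le1/\epsilon$.

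For each $i$, choose measurably a unit vector $\theta_i$ orthogonal to the preceding vectors of its group. The determinant of $\sum\zeta_i\zeta_i^*$ is at least $\prod|\theta_i^*\zeta_i|^2$, so
\[
u_j\ge\prod|\theta_i^*\zeta_i|^2\Big/\Big(\sum\|\zeta_i\|^2\Big)^{d-1}.
\]
By \eqref{sb}, conditionally on its past, a group fails to be $\epsilon$-good with probability at most $K_1\epsilon^\al$. Thus $u_j+\epsilon_0\le x$ has conditional probability at most $K_1x^{\al/2d}$, for every $x\in(0,1]$. The conditional mean of $(u_j+\epsilon_0)^{-\al/4d}$ is therefore at most a constant $K_2$.

\emph{The case $k\le L_n$.} The full set of indices is admissible, because $Q(S)\ge\zeta_i\zeta_i^*/k$ for $i\in S$. Hence
\[
\varkappa\ge\frac1k\sum_{j=1}^\ell(u_j+\epsilon_0)\ge\frac1{2d}\prod_{j=1}^\ell(u_j+\epsilon_0)^{1/\ell}.
\]
The choice of $\bar k$ ensures $q/\ell\le\al/4d$. Successive conditioning and Jensen's inequality give $\E_0\varkappa^{-q}\le(2d)^qK_2^{4dq/\al}$.

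\emph{The case $k>L_n$.} Fix $\epsilon_1\le1/4$ with $K_1\epsilon_1^\al\le1/2$. We may assume $\epsilon_0\le\epsilon_1$. By Azuma's inequality, at least $\ell/4$ groups are $\epsilon_1$-good, except with probability $e^{-\ell/32}$. Their union $S$ satisfies $\la(Q(S)-sy^{-1})\ge\epsilon_1^{2d}/8d$. It is admissible once $L_n\ge8d\epsilon_1^{-2d-1}$, and then $\varkappa\ge\epsilon_1^{2d}/8d$. The exceptional event contributes at most $\epsilon_0^{-q}e^{-L_n/64d}\le K$.
\end{proof}

(4) We finish with the estimators $\widehat c^{\,n}_l$. Let
\[
\xi'_i=\frac1\rdn\int_{I_i}(b_t\,dt+\sigma_t\,dW_t),\qquad \xi''_i=\frac1\rdn\int_{I_i}\sigma_t\,dW_t,
\]
\[
\ep_i=\xi''_i\xi_i''^*-\frac1\De\int_{I_i}c_t\,dt,\qquad \delta_i=\xi'_i\xi_i'^*-\xi''_i\xi_i''^*,\qquad
\rho'_i=\xi_i\xi_i^*1_{\{\|\xi_i\|^2\le L_n\}}-\xi'_i\xi_i'^* .
\]
The $\ep_i$ are martingale differences. Conditionally on $\f_{(i-1)\De}$,
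\begin{equation}\label{mom}
\E\|\ep_i\|^4\le K,\qquad \E\|\delta_i\|^4\le K\De^2,\qquad \E(\|\rho'_i\|+\|\rho'_i\|^2)\le K\De^{1/2+\al/4}.
\end{equation}
The first two bounds come from the Burkholder--Davis--Gundy inequality. For the third, use \eqref{S0} and \eqref{tails} with $y=I$ and $\bar\sigma=\sigma$. They give $\|\rho'_i\|\le2\rho_i$ and $\E(\rho_i+\rho_i^2)\le KL_n^2\De^{1-r/2}$.

The difference between $\widehat c^{\,n}_l$ and the mean of $c$ over its block is the average of the $\ep_i+\delta_i+\rho'_i$. By \eqref{mom}, its norm exceeds a fixed $\epsilon>0$ with probability $O(k_n^{-2}+\rdn/k_n+\De)=o(h_n)$. A union bound gives
\begin{equation}\label{unif}
\max_{l<[T/h_n]}\Big\|\widehat c^{\,n}_l-\frac1{h_n}\int_{lh_n}^{(l+1)h_n}c_t\,dt\Big\|\to0\quad\text{in probability.}
\end{equation}
The same decomposition gives $\E\|\widehat c^{\,n}_l-c_t\|\le K\De^{1/5}$ for $t$ in block $l$.

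\subsection{Proof of Theorem \ref{T-main}}

Write $\mathcal E^n(f)=(J^n(f)-V(f))/\rdn$. Let $Z(f)_t=\sqrt2\int_0^t\|\Gamma_f(c_u)\|\,dW''_u$, where $W''$ is a Brownian motion independent of $\f$. For a process $Y$, put $[\![Y]\!]=\E\sup_{t\le T}|Y_t|$. The theorem rests on two lemmas.

\begin{lem}\label{L-U}
For $s\in(0,1]$ and $f$ of class $C^2$,
\[
[\![U^{n,s}(f)-V(f)]\!]\le K|f|_s\,\Theta(s)\big(1\wedge\sqrt{\De/s}\big).
\]
\end{lem}

\begin{lem}\label{L-J}
Let $f$ be $C^3$ with compact support in $\Mp$.
\begin{enumerate}
\item[\textup{(a)}] For $s\in[\De^{1/10},1]$, we have $[\![\mathcal E^n(f)]\!]\le K|f|_s\Theta(s)/\sqrt s+K\|f\|_{(3)}\De^{\al/4}$.
\item[\textup{(b)}] The processes $\mathcal E^n(f)$ converge stably in law to $Z(f)$.
\end{enumerate}
\end{lem}

We first deduce the theorem. Since $a>1/2-p$, splitting the sum at $s_j=\la(x)$ shows that $\sum_js_j^{p-1/2}w_{s_j}(x)\le K\Lambda_p(\la(x))$. Since also $p>-1/2$, it follows that
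\[
\sum_js_j^{p-1/2}\Theta(s_j)<\infty .
\]
Fix a cutoff $\chi$. By Lemma \ref{L-pieces} and dominated convergence,
\[
d_m:=\sum_j|f_j-f_{j,m}|_{s_j}\,\Theta(s_j)/\sqrt{s_j}\longrightarrow0 .
\]
By \eqref{easy}, $V(\chi g)=\sum_jV(f_j)$ with absolute convergence in $L^1$, and
\begin{equation}\label{gam}
\Big(\E\int_0^T\|\Gamma_{G_m}(c_t)-\Gamma_{\chi g}(c_t)\|^2dt\Big)^{1/2}\le Kd_m .
\end{equation}
For $m\le m_n$, definition \eqref{est} gives
\begin{align*}
\frac{\widehat V^n(g,\chi)-V(\chi g)}\rdn-\mathcal E^n(G_m)
&=\sum_{j\le m_n}\mathcal E^n(f_{j,m_n}-f_{j,m})\\
&\quad+\frac1\rdn\sum_{j\ge0}(U^{n,s_j}-V)(f_j-f_{j,m_n}).
\end{align*}
By Lemmas \ref{L-pieces}, \ref{L-U} and \ref{L-J}(a), the norm $[\![\cdot]\!]$ of the right side is at most $K(d_m+d_{m_n}+2^{4m_n}\De^{\al/4})$. This bound tends to $Kd_m$ as $n\to\infty$. Moreover $\mathcal E^n(G_m)\to Z(G_m)$ stably by Lemma \ref{L-J}(b), and $[\![Z(G_m)-Z(\chi g)]\!]\le Kd_m$ by \eqref{gam}. Letting $m\to\infty$, we obtain for every fixed $\chi$
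\begin{equation}\label{fixed}
\big(\widehat V^n(g,\chi)-V(\chi g)\big)/\rdn\to Z(\chi g)\quad\text{stably in law.}
\end{equation}

It remains to treat the random cutoff. Let $C=\sup_{t<T}\tr c_t$, and let $R_0$ be a deterministic integer with $C<R_0$. By \eqref{unif} and right continuity, $\max_l\tr\widehat c^{\,n}_l\to C$ in probability. Hence $C<R_n\le R_0+4$ with probability tending to $1$.

For each integer $R\le R_0+4$, apply \eqref{fixed} to $\chi=\chi_R-\chi_{R_0}$. Both $V(\chi g)$ and $Z(\chi g)$ vanish on $\{C<R\}$, and the estimator is linear in $\chi$. So $\widehat V^n(g,\chi_R)-\widehat V^n(g,\chi_{R_0})=o_\PP(\rdn)$ on that set, uniformly in time. The theorem now follows from \eqref{fixed} with $\chi=\chi_{R_0}$.

\begin{proof}[Proof of Lemma \ref{L-U}]
For $s<\De$ the claim follows from \eqref{easy}. Let $s\ge\De$ and $|f|_s=1$, and use the notation of step (3). On a given block, put
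\[
\Phi(z)=f(c_{t_0}+y^{1/2}zy^{1/2})\qquad\text{for }z\ge sy^{-1}-I .
\]
The domain is convex and contains $0$, $\bar z_t$, $Q-I$ and $Q'-I$. We have $|\Phi|\le1$ and $\Phi(Q-I)=f(\check c)$. If $\|z\|\le3/4$, the argument $x$ of $f$ satisfies $x+s\ge y/4$. Then $N(f;x,y)\le16w_s(x)\le64w$. So $\Phi$ and its first two derivatives are bounded by $Kw$ on this ball.

On $H$, both $Q-I$ and $Q'-I$ lie in the ball, by Lemma \ref{L-trim}. On $H^c$ we have $1\le16\rho+4\|Q'-I\|^2$. In both cases,
\[
\big|f(\check c)-\Phi(0)-\partial\Phi(0)[Q'-I]\big|\le Kw\big(\rho+\|Q'-I\|^2\big)+w_s(\check c)1_{H^c}.
\]
By H\"older's inequality and Lemmas \ref{L-trim} and \ref{L-small}, the last term has conditional mean at most
\[
Kw\,k^{-(1+\al/2)(1-1/q)}=Kw/k .
\]

Put $\kappa=\pi+w/k$, and recall that $\widehat c=\check c$ on $A$. With \eqref{vol1} and Lemma \ref{L-trim}, we have shown that $Y=f(\widehat c)-f(c_{t_0})$ can be written as $Y'+Y''$, where $Y'=\partial\Phi(0)[Q'-I]$ and
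\[
|\E_0Y'|+\E_0Y'^2+\E_0|Y''|\le K\kappa .
\]
By \eqref{vol1} and Taylor's formula, the same holds for $Y=f(c_t)-f(c_{t_0})$, with $Y'=\partial\Phi(0)[\bar z_t]$. In both cases $|Y|\le2$, which implies $Y^2\le4Y'^2+4|Y''|$. The block error $D=f(\widehat c)-h^{-1}\int_{t_0}^{t_0+h}f(c_t)\,dt$ therefore satisfies
\[
|\E_0D|+\E_0D^2\le K\kappa .
\]

Let $B=\sqrt{\De/s}\,\Theta(s)$. We have $h\le KB$, and $h\sum_{t_0}\E\kappa\le KB$ by \eqref{vol2}. The last incomplete block contributes at most $h$. Doob's inequality gives
\[
[\![U^{n,s}(f)-V(f)]\!]\le h+Kh\sum_{t_0}\E\kappa+Kh\Big(\sum_{t_0}\E\kappa\Big)^{1/2}\le KB .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{L-J}]
Here $k=k_n$ and $h=h_n\asymp\De^{3/5}$.

\emph{An expansion.} By \eqref{mom}, removing the terms $\rho'_i$ from the $\widehat c^{\,n}_l$ changes $\mathcal E^n(f)$ by at most $K\|f\|_{(3)}\De^{\al/4}$ in the norm $[\![\cdot]\!]$. Consider a pair of blocks starting at $t_0=2lh$. After this removal, write its two estimators as $c_{t_0}+\beta$ and $c_{t_0}+\beta'$. For $i=2,3,4$ we have $\E(\|\beta\|^i+\|\beta'\|^i)\le K(k^{-i/2}+h)$, and this is at most $Kh$ when $i\ge3$.

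By Taylor's formula, the $l$th summand of $J^n(f)$ minus $(2h)^{-1}\int_{t_0}^{t_0+2h}f(c_t)\,dt$ equals
\[
\frac1{2k}\sum_i\partial f(c_{t_0})[\ep_i+\delta_i]+\frac12\partial^2f(c_{t_0})[\beta,\beta'],
\]
up to a remainder of $L^1$ norm at most $K\|f\|_{(3)}h$. Here $i$ runs over both blocks.

The bilinear term has second moment at most $K\|f\|_{(3)}^2h$. By Doob's inequality, replacing it by its $\E_0$-mean changes $\mathcal E^n(f)$ by at most $K\|f\|_{(3)}h/\rdn$. To compute this mean, let $D=c_{t_0+h}-c_{t_0}$, and let $\bar\ep$ be the average of the $\ep_i$ over the first block. We have
\[
\|\E(\beta'\mid\f_{t_0+h})-D\|\le K\rdn,\qquad \E\|\beta-\bar\ep\|^2+\E\|D\|^2\le Kh,\qquad \rdn\,\E\|\beta\|\le Kh .
\]
So $[\beta,\beta']$ may be replaced by $[\bar\ep,D]$ at the same cost. Since $h/\rdn\le K\De^{1/10}$, we obtain
\begin{equation}\label{expan}
[\![\mathcal E^n(f)-Z^n-B^n]\!]\le K\|f\|_{(3)}\De^{\al/4},
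\end{equation}
where, with sums over the pairs completed by time $t$,
\[
Z^n_t=\rdn\sum_{t_0}\sum_i\partial f(c_{t_0})[\ep_i+\delta_i],\qquad
B^n_t=\frac h\rdn\sum_{t_0}\E_0\big(\partial^2f(c_{t_0})[\bar\ep,D]\big).
\]

\emph{Proof of} (a). Use the notation of step (2) for the first block of each pair. Throughout the pair, $\E_0\|c_t\|_y^2\le K(1+h/s^2)\le K$. Hence $\E_0\|y^{-1/2}\xi''_i\|^4\le K$, and so
\[
\E_0\|\ep_i\|_y^2\le K,\qquad \E_0\|\bar\ep\|_y^2\le K/k,\qquad \E_0\|\delta_i\|_y\le K\sqrt{\De/s}.
\]
Doob's inequality, \eqref{vol2} and \eqref{easy} give
\[
[\![Z^n]\!]\le K|f|_s\big(\Theta(s)^{1/2}+\Theta(s)/\sqrt s\big)\le K|f|_s\Theta(s)/\sqrt s .
\]

For $B^n$ we split according to the size of $D$. On $\{\|D\|\le s\}$ we have $\|D\|_y=\|z_{t_0+h}\|\le1$, and we use \eqref{vol1} and the Cauchy--Schwarz inequality. On the complement we use H\"older's inequality, with $\E_0\|\bar\ep\|^4\le Kk^{-2}$ and $\E_0(\|D\|^{4/3}1_{\{\|D\|>s\}})\le Khs^{-2/3}$. The result is
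\[
\big|\E_0(\partial^2f(c_{t_0})[\bar\ep,D])\big|\le K|f|_s\,w\sqrt{\pi/k}+K\|f\|_{(3)}k^{-1/2}h^{3/4}s^{-1/2}.
\]
Summing and applying \eqref{vol2}, we get
\begin{align*}
[\![B^n]\!]&\le K|f|_s\Big(h\sum_{t_0}\E w\Big)^{1/2}\Big(\sum_{t_0}\E\pi\Big)^{1/2}+K\|f\|_{(3)}h^{1/4}s^{-1/2}\\
&\le K|f|_s\Theta(s)/\sqrt s+K\|f\|_{(3)}\De^{1/10}.
\end{align*}
With \eqref{expan}, this proves (a).

\emph{Proof of} (b). Now $f$ is fixed, and constants may depend on it. We first show that $[\![B^n]\!]\to0$. Replacing $D$ by $M_{t_0+h}-M_{t_0}$ costs $O(h/\rdn)$. By the orthogonality of martingale increments, it then suffices to show that
\[
\omega_n(\sigma,M)=\rdn\sum_{i\le T/\De}\E\big\|\E\big(\ep_i\otimes(M_{i\De}-M_{(i-1)\De})\mid\f_{(i-1)\De}\big)\big\|\to0 .
\]
We use a standard approximation argument; compare \cite[Lemma A.3]{Guo}. Let $\sigma'$ have the same bound as $\sigma$, and let $M'$ be a square-integrable martingale. The Cauchy--Schwarz and Burkholder--Davis--Gundy inequalities give, uniformly in $n$,
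\[
|\omega_n(\sigma,M)-\omega_n(\sigma',M')|\le K\Big(\E\int_0^T\|\sigma_t-\sigma'_t\|^4dt\Big)^{1/4}+K\big(\E\|M_T-M'_T\|^2\big)^{1/2}.
\]
We may thus suppose that $M=\int\theta\,dW+M^\perp$, with $M^\perp$ orthogonal to $W$, and that $\sigma$ and $\theta$ are bounded step processes on a fixed finite grid.

Suppose that $I_i$ contains no grid point. Then $\ep_i$ is an even function of the increment of $W$, while the increment of $\int\theta\,dW$ is odd. Also, $\ep_i$ is a stochastic integral with respect to $W$, hence orthogonal to $M^\perp$. So the $i$th term vanishes. The remaining terms are bounded in number, and $\omega_n\to0$.

Next, $Y^n_t=\rdn\sum_{i\le t/\De}(\ep_i+\delta_i)$ is the normalized error of the realized covariance of a continuous It\^o semimartingale with bounded coefficients. By \cite[Theorem 5.4.2]{JP} it converges stably in law, as a process. Given $\f$, the limit $Y$ is a continuous centered Gaussian martingale with
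\[
d\langle Y^{jk},Y^{lm}\rangle_t=(c_t^{jl}c_t^{km}+c_t^{jm}c_t^{kl})\,dt .
\]
Fix an integer $q$. In the $i$th term of $Z^n$, replace $c_{t_0}$ by $c_{[q(i-1)\De]/q}$. By \eqref{mom}, this changes $Z^n$ by at most $K(h+1/q)^{1/2}$ in the norm $[\![\cdot]\!]$. The modified process converges stably to $\int\partial f(c_{[qt]/q})[dY_t]$, because its integrand is a step function and $Y$ is continuous. Letting $q\to\infty$ shows that $Z^n\to\int\partial f(c_{t-})[dY_t]$ stably. This limit has the same conditional law as $Z(f)$, and \eqref{expan} finishes the proof.
\end{proof}

\subsection{Proof of Corollary \ref{C-feas} and Theorem \ref{T-rate}}

Since $C<R_n\le R_0+4$ with probability tending to $1$, it is enough to consider a fixed cutoff $\chi$.

The function $\|\Gamma_{G_m}(x)\|^2=\tr((x\nabla G_m(x))^2)$ is bounded and Lipschitz, with constant $K2^{8m}$. Hence $\widehat\Sigma^n_t-\Sigma(G_{m_n})_t$ has $L^1$ norm at most $K2^{8m_n}\De^{1/5}\to0$. By \eqref{gam}, $\widehat\Sigma^n_t\to\Sigma(\chi g)_t$ in probability. The corollary follows from the stable convergence in Theorem \ref{T-main}.

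In Theorem \ref{T-rate} we have $0\le\nu<a\le1$. So $w_s\le(s/\la)^\nu$, and $\Theta(s)\le Ks^\nu$. Apply Lemma \ref{L-J}(a) to each $f_{j,m_n}$ and Lemma \ref{L-U} to each $f_j-f_{j,m_n}$. This gives
\[
[\![\widehat V^n(g,\chi)-V(\chi g)]\!]\le K\rdn+K\sum_js_j^{p+\nu}\big(1\wedge\sqrt{\De/s_j}\big).
\]
The right side is $O(\De^{p+\nu})$ in case (a), and $O(\rdn\log(1/\De))$ in case (b). \qed

\subsection{Proof of Theorem \ref{T-low}}\label{sec-low}

In both constructions $c$ is independent of $W$. Given $c$, the $\xi_i$ are then independent centered Gaussian variables, with variances $\bar c_i=\De^{-1}\int_{I_i}c_t\,dt$. We use independent variables $\theta_1,\theta_2,\dots$, uniform on $\{0,1\}$ and $\f_0$-measurable.

\medskip
\emph{Proof of} (a). We have $\epsilon_n=v_n\psi(\De)\De^{-p}\to0$, and $x\psi(x)\to0$ as $x\to0$. Choose a subsequence $n_m$ such that $\delta_m=\Delta_{n_m}$ decreases strictly, $\delta_1\le T/4$, and
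\[
\sum_m(\ell_m+2\delta_m)\psi(\delta_m)\le T/2,\qquad\text{where }\ell_m=\sqrt{\epsilon_{n_m}}/\psi(\delta_m).
\]
Define a Lipschitz function $\gamma$, started at $2\delta_1$, as follows. For $m=1,2,\dots$, it stays at $2\delta_m$ for a time $\ell_m+2\delta_m$, and then decreases with slope $-1$ to $2\delta_{m+1}$. It reaches $0$ by time $T$, and afterwards increases with slope $1$.

Let $A_m$ be the union of the sampling intervals of mesh $\delta_m$ contained in the $m$th plateau. Its length is at least $\ell_m$. Put
\[
c_t=\gamma_t+\sum_m\theta_m\delta_m\sin(2\pi t/\delta_m)1_{A_m}(t).
\]
This process is Lipschitz with constant $2\pi$, so (B-$0$) holds. Since $c\ge\gamma/2$,
\[
\int_0^T\psi(c_t)\,dt\le T/2+2\int_0^T\psi(x/2)\,dx<\infty .
\]
In particular, $V(g)_T$ is finite.

For $n=n_m$, the variances $\bar c_i$ do not depend on $\theta_m$. So $\theta_m$ is independent of the pair formed by the data and the other $\theta_l$. On the other hand, switching $\theta_m$ changes $V(g)_T$ by a deterministic amount of absolute value
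\[
D_m=\kappa|A_m|\delta_m^p\ge\kappa v_{n_m}/\sqrt{\epsilon_{n_m}},\qquad
\kappa=\Big|\int_0^1g(2+\sin2\pi u)\,du-g(2)\Big| .
\]
Here $\kappa>0$, because $g$ is strictly convex or strictly concave. Every estimator therefore satisfies $\PP(|T_{n_m}-V(g)_T|\ge D_m/2)\ge1/2$, while $D_m/v_{n_m}\to\infty$. \qed

\medskip
\emph{Proof of} (b). We use two laws with many matching moments, as Lepski, Nemirovski and Spokoiny \cite{LNS} did, and insert them into a martingale. Fix $\gamma\in(1/4,1/2\beta)$ and an even integer $q$ so large that
\begin{equation}\label{choiceq}
(4\gamma-1)(q-1/2)>2\gamma,\qquad \sum_{i\ge1}4^i\sin^{2q-1}(\pi2^{-i-1})\le1/2 .
\end{equation}
Take a binomial $(2q,1/2)$ variable minus $q$. Let $\mu_0$ and $\mu_1$ be its laws given that it is even and odd, respectively. Both laws are symmetric, and $\mu_0-\mu_1$ has Fourier transform $2\sin^{2q}(\omega/2)$. The probability measures $\mu^\pm_\theta(du)=(1\pm u/q)\mu_\theta(du)$ therefore satisfy
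\begin{equation}\label{four}
\int e^{\mathrm i\omega u}(\mu_0^\pm-\mu_1^\pm)(du)=2\sin^{2q-1}(\omega/2)\big(\sin(\omega/2)\mp\mathrm i\cos(\omega/2)\big).
\end{equation}
In particular, $\mu_0^\pm$ and $\mu_1^\pm$ have the same moments up to order $2q-2$.

\emph{The model.} The process $c$ starts at $2$ and goes through stages $m=m_0,m_0+1,\dots$, where $qs_{m_0}\le1/2$. Stage $m$ consists of $[4^m/m^4]$ cycles. Its holding times are independent and exponential, with mean $m^24^{-m}$. A cycle started at $x\in2s_m\mathbb Z$ has two steps.
\begin{itemize}
\item After one holding time, $c$ moves to $x+s_mU$, where $U$ has law $\mu_{\theta_m}$.
\item After a second holding time, $c$ moves to $x\pm qs_m$, with probabilities $(1\pm U/q)/2$.
\end{itemize}
The process is frozen as soon as a cycle ends outside $[3/2,5/2]$. Otherwise it stays at its limit once all stages are complete.

Both steps have conditional mean zero. So $c$ is a purely discontinuous martingale with values in $[1,3]$ and $\int x^2\widetilde F_t(dx)\le4q^2$, and (B-$0$) holds. The signs in the second steps are independent and uniform, whatever the $\theta_m$ are.

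Let $\Omega'$ be the event that there is no freezing and that all stages end before $T$. It depends only on the signs and the holding times. The total duration has mean at most $2\sum_{m\ge m_0}m^{-2}$, and the walk formed by the ends of the cycles has variance at most $q^2\sum_{m\ge m_0}m^{-4}$. By the inequalities of Markov and Kolmogorov, $\PP(\Omega')\ge1/2$ for large $m_0$.

Choose $m=m(n)$ with $s_m\asymp\De^\gamma$. Let $\mathcal H$ be generated by all holding times, all signs, and the variables $U$ of the stages other than $m$. Then $\theta_m$ is independent of $\mathcal H$. For cycle $j$ of stage $m$, let $x_j$ be its starting point, $t_j$ its second holding time and $U_j$ its variable $U$. Given $\mathcal H$ and $\theta_m=\theta$, the $U_j$ are independent, each with law $\mu_\theta^+$ or $\mu_\theta^-$ according to its sign.

\emph{The functional reveals $\theta_m$.} On $\Omega'$, the variable $V(g)_T$ is $\sum_jt_jg(x_j+s_mU_j)$ plus an $\mathcal H$-measurable term. Apply \eqref{four} with $\omega=\pi2^{l-m}$ to the $l$th term of $g$. The terms $l>m$ contribute $0$, and the term $l=m$ contributes $2s_m^\beta$. By \eqref{choiceq}, the terms $l<m$ contribute at most $s_m^\beta$ in absolute value. Hence
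\[
\int g(x_j+s_mu)(\mu_0^\pm-\mu_1^\pm)(du)\ge s_m^\beta .
\]

Let $V_\theta=\E(V(g)_T\mid\mathcal H,\theta_m=\theta)$. On $\Omega'$ we get $V_0-V_1\ge s_m^\beta\sum_jt_j$, and $m^2\sum_jt_j\to1$ in probability. As $g$ is Lipschitz, the conditional variance of $V(g)_T$ on $\Omega'$ is at most $Ks_m^2\sum_jt_j^2$, whose mean is at most $Ks_m^4$. Moreover $s_m^2+\rdn=o(s_m^\beta/m^2)$.

Suppose that $T_n-V(g)_T=O_\PP(\rdn)$. Then choosing the $\theta$ for which $V_\theta$ is closest to $T_n$ recovers $\theta_m$ on $\Omega'$, with an error probability tending to $0$. This rule uses only $\mathcal H$ and the data.

\emph{The data do not reveal $\theta_m$.} Work on $\Omega'$. Fix $\mathcal H$ and all variables $U$ of stage $m$ except $U_j=u$. Then $\bar c_i=\bar c_i^{\,0}+a_iu$, where $\bar c_i^{\,0}\ge1$ and
\[
\sum_ia_i^2\le\varrho_j^2:=s_m^2t_j/\De .
\]
The density of the data extends analytically to complex $u$ with $|u|\le1/2\varrho_j$, where $\operatorname{Re}\bar c_i\ge1/2$. Its $L^1$ norm there is
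\[
\prod_i\Big(\frac{|\bar c_i|}{\operatorname{Re}\bar c_i}\Big)^{1/2}\le\exp\Big(\sum_i(\operatorname{Im}\bar c_i)^2\Big)\le e^{1/4}.
\]
By Cauchy's formula, the coefficient of $u^l$ in its Taylor series has $L^1$ norm at most $e^{1/4}(2\varrho_j)^l$.

Changing the law of $U_j$ from $\mu_0^\pm$ to $\mu_1^\pm$ affects only the terms $l\ge2q-1$. So it changes the law of the data by at most $K\varrho_j^{2q-1}$ in total variation. This follows by summing the series if $4q\varrho_j\le1$, and is trivial otherwise.

Now change the laws of the $U_j$ one at a time. On $\Omega'$, the two conditional laws of the data, given $\mathcal H$ and $\theta_m=0$ or $1$, are at distance at most $K\sum_j\varrho_j^{2q-1}$. The mean of this bound is at most
\[
K4^m\big(m^2s_m^4/\De\big)^{q-1/2},
\]
which tends to $0$ by \eqref{choiceq}. Hence any rule based on $\mathcal H$ and the data fails on $\Omega'$ with probability at least $\PP(\Omega')/2-o(1)$. This contradicts the previous step. \qed

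\end{document}
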